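\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{exmp}{Example}

\begin{document}

\title{On the Input-Output Characterization of the Re-sequencing Buffer: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-sensitive networks restore packet order with re-sequencing buffers, which use a timeout to recover from losses. Mohammadpour and Le Boudec characterized the departure times from such a buffer, of unlimited size, by a recursion, and based their worst-case analysis on it. Their proof is an induction with eight cases. We give a direct proof of the full theorem, for any timeout and any pattern of losses. The idea is to treat a timeout as the arrival of the missing packets. The departure time of a delivered packet is then a running maximum, as it is for a buffer without losses or timers, and the recursion follows in a few lines. From the same formula we recover their minimal timeout and, when the timeout is at least this value, their bounds on buffer size, delay and jitter. We also shorten the proof that the buffer bound with losses is tight, for a positive timeout and an achievable arrival curve whose values are sums of packet sizes.
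\end{abstract}

\section{Introduction}
A flow in a time-sensitive network may need in-order delivery although its path does not preserve packet order. A re-sequencing buffer then holds each early packet until its predecessors have arrived. Since a predecessor may be lost, the wait is limited by a timeout. Guarantees on loss, delay and jitter thus depend on knowing exactly when packets leave the buffer.

This question is answered by Mohammadpour and Le Boudec in \cite[Theorem~1]{ml}, the input-output characterization of the buffer. It is the central theorem of their analysis: it yields the minimal timeout, the required buffer size and the effect on delay and jitter \cite[Theorems~2--4]{ml}. Its proof is an induction on the sequence number, with eight cases according to the fate of the packet, the state of the buffer and the timers. Four more inductions are used for the lossless formula, the minimal timeout and the tightness of the buffer bound.

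Our goal is a simpler proof. The cases arise because the departure time is an awkward variable: it is infinite for lost and discarded packets, so it is not monotonic in the sequence number. We follow instead the \emph{counter} of the buffer, which passes sequence numbers one after the other, whatever becomes of the packets.

We obtain the following results. Say that packet~$k$ has virtually arrived once it has arrived, or once a packet with a larger number has been received for the duration of the timeout. In Lemma~\ref{lem:main} we show that the counter of an unlimited buffer always points to the first packet that has not virtually arrived. The proof inspects the buffer at a single instant. It gives the departure times in closed form, and the characterization of \cite{ml} is a rewriting of this formula (Theorem~\ref{thm:io}). We then derive its three consequences (Theorems~\ref{thm:timeout}--\ref{thm:delay}); the last two assume, as in \cite{ml}, that the timeout is at least the minimal one. None of the five inductions is needed, and no result of \cite{ml} is used. We also find that the minimal timeout and the lossless buffer size are exact on \emph{every} trace, whereas \cite{ml} establishes their necessity on specially built traces.

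Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} gives the model. Section~\ref{sec:prop} states the results, with Theorems~1--4 numbered as in \cite{ml}, and Section~\ref{sec:conclusion} concludes. The appendix contains the complete proofs.

\section{Related Work}\label{sec:related}
Without losses and timers, a packet leaves a re-sequencing buffer at the largest of the arrival times of itself and its predecessors. This running maximum is classical. It underlies stochastic studies of re-sequencing such as those of Baccelli, Gelenbe and Plateau \cite{bgp} and of Xia and Tse \cite{xt}. Iliadis and Denzel \cite{id} give a worst-case analysis for parallel packet switches.

The closest work is \cite{ml}; our comparisons refer to its arXiv version (see also the thesis \cite{thesis}). The model and, up to the refinements noted below, the statements of Theorems~1--4 are due to its authors, who build on the metrics of RFC~4737 \cite{rfc4737}. We also borrow their worst-case scenarios with a single lost packet, and the short delay estimates in the proof of Theorem~\ref{thm:delay}. Bounding a backlog by tracing packets back to a time window at the source is standard in network calculus \cite{nc}. The calculus of reordering metrics along a path \cite[Theorems~5--8]{ml} does not involve the buffer and is not revisited here.

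Later, Thomas, Mifdaoui and Le Boudec \cite{tml} apply the results of \cite{ml} to networks with packet replication and elimination, and RFC~9550 \cite{rfc9550} describes ordering algorithms for such networks. We are not aware of an earlier statement of the closed form in Lemma~\ref{lem:main}, nor of a different proof of the characterization.

\section{Background Information}\label{sec:sys}
\subsection{Network Assumptions}
A source emits finitely many packets, numbered $1,\dots,K$, at times $A_1\le\dots\le A_K$. Packet~$n$ has size $l_n\in[L^{\min},L^{\max}]$, reaches the buffer at time $E_n\ge A_n$ and is released at time $D_n$. We set $E_n=+\infty$ if the packet is lost or if $n>K$, and $D_n=+\infty$ if it is never released. The finite $E_n$ are distinct. The network is \emph{lossless} if $E_1,\dots,E_K$ are finite.

The delay of packet~$n$ is $E_n-A_n$ before the buffer and $D_n-A_n$ after it. At either point, the \emph{worst-case delay} is the largest finite delay, and the \emph{jitter} is the difference between the largest and the smallest finite delays.

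\subsection{Packet Reordering Metrics}
For a packet~$n$ that is not lost, let
\begin{equation}
\lambda_n=E_n-\min_{j\ge n}E_j,\qquad
\pi_n=\sum_{j>n,\;E_j<E_n}l_j .
\end{equation}
Their maxima over these packets are the reordering late time offset (RTO) $\lambda$ and the reordering byte offset (RBO) $\pi$.

\subsection{Re-sequencing Buffer}\label{sec:buffer}
The buffer has a timeout $T\in[0,+\infty)$ and a counter $N$, initially $1$, which is the sequence number that it expects next. With unlimited storage, it operates as follows.
\begin{itemize}
\item \emph{Arrival of packet $j$.} If $j<N$, discard it. If $j>N$, store it and set its timer to expire at $E_j+T$. If $j=N$, release it, increment $N$ and flush.
\item \emph{Timeout of packet $j$.} While $N\le j$: release packet $N$ if it is stored, \emph{skip} it otherwise, and increment $N$. Then flush.
\item \emph{Flush.} While packet $N$ is stored, release it and increment~$N$.
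\end{itemize}
Releasing a packet cancels its timer. These are Algorithms~1 and~2 of \cite{ml}, with the two nested loops of the latter written as one. Events are processed one at a time and take no time. An arrival is processed before a timeout that falls on the same instant; in \cite{ml} this rule is implicit in the strict inequality of \eqref{eq:I} below. We write $N(t)$ for the counter after all events up to and including time $t$.

Throughout, $D_n$ refers to this unlimited buffer. When it discards no packet, its backlog is
\begin{equation}\label{eq:L}
L(t)=\sum_{k:\;E_k\le t<D_k}l_k ,
\end{equation}
and the size required to avoid overflow is $\max_tL(t)$. The left-continuous version of $L$, used in \cite{ml}, has the same maximum.

\subsection{Arrival Curves}\label{sec:arr}
Arrival curves are needed only in Theorem~\ref{thm:size}, item~2. The source has arrival curve $\alpha$ if it emits at most $\alpha(t-s)$ bytes in every interval $(s,t]$. Equivalently, for all $m\le n$ and $u>0$,
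\begin{equation}\label{eq:ac}
A_n-A_m<u\implies l_m+\dots+l_n\le\alpha(u).
\end{equation}
As in \cite{ml}, $\alpha$ is nondecreasing, left-continuous and unbounded, with $\alpha(0)=0$ and $\alpha(0^+)\ge L^{\max}$. It is \emph{achievable} if, for any admissible packet sizes, \eqref{eq:ac} holds for the greedy source, which emits packet~$n$ at time $\inf\{t\ge0:\alpha(t)\ge l_1+\dots+l_n\}$.

\subsection{Notation List}
We attach three more times to every sequence number $n\ge 1$.
\begin{itemize}
\item $X_n=T+\min_{j\ge n}E_j$: the \emph{deadline} of packet~$n$.
\item $F_n=\min(E_n,X_n)$: its \emph{virtual arrival time}.
\item $C_n=\max_{k\le n}F_k$: the time by which packets $1,\dots,n$ have all virtually arrived.
\end{itemize}
Since $X_n$ is nondecreasing in $n$, we have
\begin{equation}\label{eq:chain}
F_n\le C_n\le X_n=\min(E_n+T,\,X_{n+1}).
\end{equation}

\section{Properties of the Re-sequencing Buffer}\label{sec:prop}
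We begin with the closed form and the characterization, then turn to dimensioning and to delay.

\subsection{Input-output Characterization}
\begin{lemma}\label{lem:main}
For the unlimited buffer, with any timeout $T\ge0$ and any losses,
\begin{equation}\label{eq:N}
N(t)=\min\{k\ge1:F_k>t\}
\end{equation}
at all times $t$, and
\begin{equation}\label{eq:closed}
D_n=\begin{cases}C_n&\text{if }E_n\le X_n,\\ +\infty&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}
Thus a packet that meets its deadline leaves as it would from a buffer without timers, fed with the virtual arrivals. The proof, in the appendix, checks that every packet below the counter has virtually arrived and that the packet at the counter has not.

\begin{exmp}
Let $T=2$ and $E=(6,1,2,\infty,7)$. Then $X=(3,3,4,9,9)$, $F=(3,1,2,9,7)$ and $C=(3,3,3,9,9)$. Packet~1 misses its deadline and packet~4 is lost, so $D=(\infty,3,3,\infty,9)$.
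\end{exmp}

\begin{theorem}\label{thm:io}
For the unlimited buffer with timeout $T\ge0$, the following hold.
\begin{enumerate}
\item $D_1=I_1$, and $D_n=\max(G_n,I_n)$ for $n\ge2$, where
\begin{align}
I_n&=\begin{cases}+\infty&\text{if }E_n>T+\min_{j\ge n}E_j,\\ E_n&\text{otherwise,}\end{cases}\label{eq:I}\\
G_n&=\min\Big(D_{n-1},\;T+\min_{j\ge n}E_j\Big).
\end{align}
\item If $T\ge\lambda$ and packet~$n$ is not lost, item~1 holds with $E_n$ in place of $I_n$.
\item If $T\ge\lambda$ and no packet is lost, $D_n=\max_{k\le n}E_k$.
\end{enumerate}
\end{theorem}
The proof, in the appendix, amounts to recognizing $G_n$ as $C_{n-1}$, the time at which the counter reaches $n$.

\subsection{Dimensioning of Timeout and Buffer Size}
\begin{theorem}\label{thm:timeout}
The unlimited buffer discards a received packet~$n$ if and only if $\lambda_n>T$. Hence, on every trace, the least timeout for which it discards no packet is $\lambda$.
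\end{theorem}
This is the condition in \eqref{eq:closed}, expressed with the RTO.

\begin{theorem}\label{thm:size}
Let $T\ge\lambda$.
\begin{enumerate}
\item On every lossless trace, the required buffer size equals $\pi$.
\item If the source has arrival curve $\alpha$ and the jitter before the buffer is at most $V$, the required size is at most $\alpha(V+T)$, whatever the losses.

This bound is tight if $T>0$, $\alpha$ is achievable and its finite values are sums of admissible packet sizes: for every $V\ge0$, traces with one loss and no reordering come arbitrarily close to it.
\end{enumerate}
\end{theorem}
The proof is given in the appendix. For item~1, the stored packets are those that have overtaken the first missing packet. For the tightness in item~2, a linear change of time squeezes a burst of duration $V+T$ into one timeout period. The resulting traces have zero RTO and RBO, so they meet any bounds on these metrics.

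\begin{remark}
The conditions for tightness are those used by the proof in \cite{ml}, which also takes $V>0$. Some such conditions are unavoidable: the backlog is zero if $T=0$, and it is always a sum of packet sizes.
\end{remark}

\begin{remark}
Like the backlog in \cite{ml}, \eqref{eq:L} lets an arriving packet use space that a timeout frees at the same instant. For an implementation that cannot do so, the time windows in the proof of item~2 become closed, and the right limit of $\alpha$ at $V+T$ is a sufficient size.
\end{remark}

\subsection{Effect on Worst-case Delay and Jitter}
\begin{theorem}\label{thm:delay}
Let $T\ge\lambda$.
\begin{enumerate}
\item In a lossless network, the buffer leaves the worst-case delay unchanged and does not increase the jitter.
\item With losses, it increases each of them by at most $T$, and by exactly $T$ on some traces.
\end{enumerate}
\end{theorem}
The proof, in the appendix, uses the running maximum for item~1 and \eqref{eq:chain} for item~2.

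\begin{remark}
The jitter can decrease. For $A=(0,1)$, $E=(3,2)$ and $T=1$, we get $D=(3,3)$, and the jitter falls from $2$ to $1$. The equality of jitters displayed after \cite[Theorem~4]{ml} should therefore be read as an inequality; that theorem itself is not affected.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The counter of an unlimited re-sequencing buffer with a timeout evolves like that of a buffer without timers, once every arrival time is truncated at its deadline. This gives the departure times in closed form and replaces the inductive case analysis behind the input-output characterization of \cite{ml}. The results on timeout, buffer size, delay and jitter follow from the same formula.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:main}}
The counter only moves upward, by unit steps. The step from $k$ to $k+1$ is either the release of packet~$k$, at a time $\ge E_k$, or a skip during the timeout of some packet $j\ge k$, at time $E_j+T\ge X_k$. Hence $F_k\le t$ for all $k<N(t)$.

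Let $m=N(t)$. Released and discarded packets are below the counter, so every packet $j\ge m$ that has arrived by time $t$ is still stored. None of them has timed out, as this would have released it; thus $X_m>t$. None of them is packet~$m$, as packets enter storage above the counter and every routine that moves the counter ends with a flush; thus $E_m>t$. Therefore $F_m>t$, which proves \eqref{eq:N}.

By \eqref{eq:N}, the step from $n$ to $n+1$ occurs at time $C_n$ (never, if $C_n=+\infty$), and packet~$n$ can be released only in this step. If $E_n>X_n$, then $E_n>C_n$ by \eqref{eq:chain}, so $D_n=+\infty$. If $E_n\le X_n$, the step is not a skip: a skip occurs at a time $\ge X_n\ge E_n$ and arrivals precede timeouts, so packet~$n$ would be found stored. Hence $D_n=C_n$. \qed

\subsection{Proof of Theorem~\ref{thm:io}}
(1) For $n\ge2$, we have
\[
G_n=\min(D_{n-1},X_n)=C_{n-1}.
\]
Indeed, if $E_{n-1}\le X_{n-1}$, then $D_{n-1}=C_{n-1}\le X_n$. Otherwise $D_{n-1}=+\infty$, and \eqref{eq:chain} collapses to $F_{n-1}=C_{n-1}=X_{n-1}=X_n$.

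Now if $E_n>X_n$, both $D_n$ and $I_n$ are infinite. If not, $I_n=F_n$ and $D_n=C_n$, which is $I_1$ for $n=1$ and $\max(C_{n-1},F_n)=\max(G_n,I_n)$ for $n\ge2$.

(2) For a packet that is not lost, $E_n-X_n=\lambda_n-T\le0$, so $I_n=F_n=E_n$.

(3) Here this holds for all packets, so \eqref{eq:closed} reads $D_n=\max_{k\le n}E_k$. \qed

\subsection{Proof of Theorem~\ref{thm:timeout}}
Again $E_n-X_n=\lambda_n-T$. If $\lambda_n>T$, then $E_n>C_n$, so packet~$n$ arrives after the counter has passed it and is discarded. Otherwise it is released, and by \eqref{eq:chain} and \eqref{eq:closed},
\begin{equation}\label{eq:wait}
E_n\le D_n\le E_n+T .
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:size}}
\textbf{Item (1).} Here $F_k=E_k$ for all $k$. Fix $t$ and let $m=N(t)$. If $m>K$, the buffer is empty. Otherwise, by \eqref{eq:N}, every stored packet~$j$ has $j>m$ and $E_j\le t<E_m$, so $L(t)\le\pi_m\le\pi$. Conversely, fix $n$ and take $t<E_n$ with no arrival in $(t,E_n)$. Every packet~$j$ counted in $\pi_n$ has $E_j\le t<E_n\le D_j$, so $L(t)\ge\pi_n$.

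\textbf{Item (2).} Let the finite delays before the buffer lie in $[d,d+V]$. By \eqref{eq:wait}, a packet counted in $L(t)$ arrived in $(t-T,t]$, so it was emitted in $(t-d-V-T,\,t-d]$. Hence $L(t)\le\alpha(V+T)$.

For tightness, let $0\le x<\alpha(V+T)$. By left-continuity, $\alpha(u)>x$ for some $u<V+T$. Take packets numbered $2,\dots,K$ of total size $\alpha(u)$, or of any total size above $x$ if $\alpha(u)$ is infinite. The greedy source emits them within $[0,u]$ and satisfies \eqref{eq:ac}. Widening the gaps between emissions preserves \eqref{eq:ac}, so we may assume
\[
0\le A_2<\dots<A_K<V+T .
\]
Emit packet~1 at a time $-s<0$ such that $\alpha(s)\ge l_1+\dots+l_K$ (the origin of time is immaterial). Then \eqref{eq:ac} also holds for $m=1$: by the choice of $s$ if $n>1$, and by $\alpha(0^+)\ge L^{\max}$ if $n=1$. Let the network lose packet~1 and deliver the others at
\[
E_k=V+\frac{T}{V+T}\,A_k .
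\]
These times are strictly increasing and lie in $[V,V+T)$, and the delays $V\big(1-\frac{A_k}{V+T}\big)$ lie in $[0,V]$. So there is no reordering and the jitter is at most $V$. By \eqref{eq:closed}, $D_k\ge F_1=E_2+T\ge V+T$ for all $k$. Thus $L(E_K)=l_2+\dots+l_K>x$. \qed

\subsection{Proof of Theorem~\ref{thm:delay}}
By \eqref{eq:wait}, the buffer adds between $0$ and $T$ to each finite delay. This gives the bounds of item~2, and shows that neither the smallest nor the largest delay decreases. In a lossless network,
\[
D_n-A_n=\max_{k\le n}(E_k-A_n)\le\max_{k\le n}(E_k-A_k),
\]
so the largest delay does not increase, and item~1 follows.

Last, take three packets, of which the second is lost, with $A_1<A_3$ and $E_1-A_1\le E_3-A_3$. By \eqref{eq:closed}, $D_1=E_1$ and $D_3=F_2=E_3+T$, so the worst-case delay and the jitter both increase by $T$. \qed

\end{document}
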